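\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{asum}{Assumption}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\zz}{\langle z\rangle}

\begin{document}

\begin{center}
{\LARGE A short derivation of the null distribution of the\\[1mm]
semi-parametric goodness-of-fit test for INAR models}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Faymonville, Jentsch and Weiß test whether a count time series is integer-valued autoregressive (INAR), with arbitrary innovations, by comparing two estimators of a probability generating function. Their main theorem identifies the null limit of the test statistic as a weighted sum of $\chi^2$ variables. It is obtained from the theory of degenerate V-statistics with estimated parameters. We prove this theorem in about one page, for every model order and under the same assumption, using the mean value theorem, the scalar martingale central limit theorem and Parseval's identity. Like the original proof, ours starts from the linear expansion of the semi-parametric estimator, which already enters the statement of the theorem. A separate appendix derives that expansion from the likelihood equations.
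\end{abstract}

\section{Introduction}

Autoregressive dependence in count data is commonly described by the INAR($p$) model of Du and Li (1991),
\begin{align}\label{eq:inar}
X_t=\alpha_1\circ X_{t-1}+\dots+\alpha_p\circ X_{t-p}+\varepsilon_t,\qquad t\in\mathbb Z.
\end{align}
Given the past $\mathcal F_{t-1}=\sigma(X_s,\,s<t)$, the $p+1$ summands are independent, $\alpha_j\circ X_{t-j}$ has distribution $\mathrm{Bin}(X_{t-j},\alpha_j)$, and $\varepsilon_t$ has probability mass function (pmf) $G$ on $\mathbb N_0$. Tests based on the probability generating function (pgf) were developed by Meintanis and Karlis (2014) and Hudecová et al.\ (2015) for $G$ in a parametric family. Faymonville, Jentsch and Weiß (2024), henceforth FJW, leave $G$ unspecified and test
\begin{align}\label{eq:null}
H_0^{\mathrm{semi}}:\ (X_t)\text{ is a stationary solution of \eqref{eq:inar} for some }\bal=(\alpha_1,\dots,\alpha_p)\text{ and }G.
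\end{align}
They fit the model by the semi-parametric maximum likelihood estimator of Drost et al.\ (2009).

The main result of FJW, their Theorem 2.6, is the null limit of the test statistic. For its proof, they represent the statistic as a degenerate V-statistic and verify the conditions of two results of Leucht and Neumann (2013). One of these, going back to de Wet and Randles (1987), handles the estimated parameter, and the other gives the limit. The verification involves integrability and continuity conditions on the kernel and its derivative. It also needs a Lipschitz bound obtained from infinite arrays of second derivatives, which is written out for $p=1$.

None of this is needed. The fitted pgf is linear in $G$, and it depends on $\bal$ only through the point at which the empirical pgf of the lags is evaluated. That empirical pgf converges uniformly together with its gradient, so the mean value theorem linearizes the fitted pgf in one step. What remains is the squared norm of a martingale, which we expand in an orthonormal basis.

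The closest earlier argument is Theorem 4.1 of Hudecová et al.\ (2015). They linearize a product of the same type for the parametric INAR(1) model, under a Lipschitz condition on the derivative, and prove weak convergence in $C[0,1]$. Truncating an orthogonal expansion is the standard route to central limit theorems in Hilbert space, and it also underlies Leucht and Neumann (2013). We claim no novelty for these devices. Our point is that they suffice, in an elementary form, for the semi-parametric theorem.

Section \ref{sec:main} recalls the test and states the theorem, together with two lemmas, and Section \ref{sec:concl} concludes. Appendix \ref{app:proofs} contains the proof. Appendix \ref{app:exp} is an independent supplement on the estimator. A reader who takes its expansion from the literature, as FJW do, can omit it.

\section{Null distribution of the semi-parametric test}\label{sec:main}

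We observe $X_1,\dots,X_n$ and put $N=n-p$, $V_t=(X_{t-1},\dots,X_{t-p})$ and $Y_t=(X_t,V_t)$. Sums over $t$ run from $p+1$ to $n$. We use multi-index powers, with $0^0=1$. The true parameter is $\theta_0=(\bal,G)$. The estimator $\wh\theta=(\wh\bal,\wh G)$ maximizes the conditional likelihood of $X_{p+1},\dots,X_n$ over $[0,1]^p$ and all pmfs on $\mathbb N_0$.

\subsection{Generating functions and test statistic}

For a sequence $\mu$, let $g_\mu(u_0)=\sum_{k\ge0}\mu(k)u_0^k$. The pgf of the lags and its empirical version are
\[
\phi(\bv)=E(\bv^{V_t}),\qquad \wh\phi(\bv)=\frac1N\sum_t\bv^{V_t},\qquad \bv\in[0,1]^p.
\]
With $\bu=(u_0,\dots,u_p)\in[0,1]^{p+1}$ we associate the points $\bv,\wh\bv\in[0,1]^p$ given by
\[
v_j=u_j\big(1+\alpha_j(u_0-1)\big),\qquad \wh v_j=u_j\big(1+\wh\alpha_j(u_0-1)\big).
\]
The two estimators of the pgf of $Y_t$ are $\wh g_{p;H_0}(\bu)=g_{\wh G}(u_0)\wh\phi(\wh\bv)$ and $\wh g_p(\bu)=N^{-1}\sum_t\bu^{Y_t}$. Fix $a\ge0$, and let $\mathbb H$ be the $L^2$ space on $[0,1]^{p+1}$ with weight $w(\bu;a)=(a+1)^{p+1}\prod_{j=0}^pu_j^a$. The statistic of FJW is
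\begin{align}\label{eq:Tn}
T_n=n\,\|\wh g_{p;H_0}-\wh g_p\|_{\mathbb H}^2 .
\end{align}

\subsection{Asymptotic theory}

We work under the assumption of FJW. Under it, the stationary solution of \eqref{eq:inar} is ergodic and has finite mean (Du and Li, 1991).

\begin{asum}\label{as}
$\bal\in(0,1)^p$, $\sum_j\alpha_j<1$, $0<G(0)<1$ and $E(\varepsilon_t^{p+4})<\infty$.
\end{asum}

The limit of $T_n$ is expressed through the influence terms $l_t$ of the estimator.

\begin{Prop}[Expansion of the estimator]\label{prop:exp}
Under $H_0^{\mathrm{semi}}$ and Assumption \ref{as}, we have
\begin{align}\label{eq:exp}
\wh\theta-\theta_0=\frac1N\sum_tl_t+o_P(n^{-1/2})\qquad\text{in }\mathbb R^p\times\ell^2,
\end{align}
where $l_t=L(Y_t,Y_{t-1},\dots)$ for a measurable $L$, $E(l_t\mid\mathcal F_{t-1})=0$ and $E\|l_t\|^2<\infty$.
\end{Prop}

FJW take this expansion from Drost et al.\ (2009), with a reference to van der Vaart (1998, Section 5.3). Faymonville and Jentsch (2025, Section 3.2) suggest that the limit theorem of Drost et al.\ may require $G$ to be positive everywhere. To leave no doubt about its range, we prove \eqref{eq:exp} under Assumption \ref{as} alone in Appendix \ref{app:exp}. The expansion determines $l_t$ almost surely, as one sees by applying the martingale central limit theorem to each coordinate of the difference of two candidates.

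Define the residual $h_1$ and the linear map $D$ on $\mathbb R^p\times\ell^2$ by
\begin{align}
h_1(Y_t)(\bu)&=g_G(u_0)\,\bv^{V_t}-\bu^{Y_t},\label{eq:h1}\\
D(c,\mu)(\bu)&=g_\mu(u_0)\,\phi(\bv)+g_G(u_0)\sum_{j=1}^pc_j\,u_j(u_0-1)\,\partial_j\phi(\bv).\label{eq:D}
\end{align}
Thus $D$ is the expected derivative of $h_1$ with respect to the parameter, written $E_{\theta_0}\dot h_1$ by FJW. Their kernel, evaluated at $\wt Y_t=(Y_t,l_t)$, is
\begin{align}\label{eq:kernel}
\wt h(\wt Y_s,\wt Y_t)=\big\langle\xi(\wt Y_s),\xi(\wt Y_t)\big\rangle_{\mathbb H},\qquad\text{where }\ \xi(y,l)=h_1(y)+Dl.
\end{align}

The first lemma describes the effect of estimation. It uses nothing about $\wh\theta$ except the consistency of $\wh\bal$.

\begin{Lemma}[Linearization]\label{lem:lin}
Let $(X_t)$ be stationary and ergodic with finite mean, and let $\wh\bal\to\bal$ in probability. Then $D:\mathbb R^p\times\ell^2\to\mathbb H$ is bounded, and
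\[
\Big\|\wh g_{p;H_0}-\wh g_p-\frac1N\sum_th_1(Y_t)-D(\wh\theta-\theta_0)\Big\|_{\mathbb H}=o_P(1)\,\|\wh\theta-\theta_0\|.
\]
\end{Lemma}

The second lemma gives the limit of the linearized statistic.

\begin{Lemma}[Squared norm of a martingale]\label{lem:mart}
Let $(\wt Y_t)$ be stationary, ergodic and adapted to $(\mathcal F_t)$. Let $\xi$ be a measurable map into $\mathbb H$ with $E\|\xi(\wt Y_0)\|^2_{\mathbb H}<\infty$ and $E(\xi(\wt Y_t)\mid\mathcal F_{t-1})=0$. Then
\[
\Big\|N^{-1/2}\sum_t\xi(\wt Y_t)\Big\|_{\mathbb H}^2\overset{d}{\longrightarrow}\sum_k\lambda_kZ_k^2,
\]
where the $Z_k$ are i.i.d.\ standard normal and the $\lambda_k$ are the nonzero eigenvalues, with multiplicity, of the operator $\Phi\mapsto E\big(\langle\xi(\cdot),\xi(\wt Y_0)\rangle_{\mathbb H}\,\Phi(\wt Y_0)\big)$ on $L^2(P^{\wt Y_0})$.
\end{Lemma}

See Subsections \ref{pr:lin} and \ref{pr:mart} for the proofs. Together, the lemmas yield the theorem of FJW.

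\begin{Theorem}[Limit of $T_n$ under $H_0^{\mathrm{semi}}$]\label{thm}
Let $H_0^{\mathrm{semi}}$ and Assumption \ref{as} hold. Then, as $n\to\infty$,
\[
T_n\overset{d}{\longrightarrow}\sum_k\wt\lambda_kZ_k^2,
\]
where the $Z_k$ are i.i.d.\ standard normal and the $\wt\lambda_k$ are the nonzero eigenvalues, with multiplicity, of
\[
E\big(\wt h(y,\wt Y_0)\,\wt\Phi(\wt Y_0)\big)=\wt\lambda\,\wt\Phi(y).
\]
\end{Theorem}

The proof is completed in Subsection \ref{pr:thm}.

\begin{Remark}[Known parameter and higher-order statistics]
Taking $\wh\theta=\theta_0$ and $l_t=0$ gives the limit of $T_n(\theta_0)$, which is Theorem 2.5 of FJW. They also propose statistics $T_n^{(s)}$ based on $s\ge p$ lags. Lemma \ref{lem:lin} allows zero coefficients, so the same proof gives the null limit of $T_n^{(s)}$. One replaces $p$ by $s$ in \eqref{eq:Tn} and \eqref{eq:h1}--\eqref{eq:kernel}, and pads $\bal$, $\wh\bal$ and $l_t$ with zeros.
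\end{Remark}

\section{Conclusion}\label{sec:concl}

Given the expansion of the estimator, the null limit of the semi-parametric INAR test follows from one first-order Taylor step and the scalar martingale central limit theorem. The argument needs no theory of V-statistics and no second derivatives, and it is the same for all $p$. It uses only the first moment of the counts, so the higher moments in Assumption \ref{as} serve the estimator alone. In particular, it applies to any other estimator in the parameter space that satisfies \eqref{eq:exp}. We have not considered power or the bootstrap.

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bickel, P.\,J. and Ritov, Y. (1993). Efficient estimation using both direct and indirect observations. \emph{Theory Probab. Appl.} 38, 194--213.
\item Billingsley, P. (1961). The Lindeberg--Lévy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 788--792.
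\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item Combes, J.\,M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. \emph{Comm. Math. Phys.} 34, 251--270.
\item de Wet, T. and Randles, R.\,H. (1987). On the effect of substituting parameter estimators in limiting $\chi^2$ $U$ and $V$ statistics. \emph{Ann. Statist.} 15, 398--412.
\item Drost, F.\,C., van den Akker, R. and Werker, B.\,J.\,M. (2009). Efficient estimation of auto-regression parameters and innovation distributions for semiparametric integer-valued AR($p$) models. \emph{J. R. Stat. Soc. B} 71, 467--485.
\item Du, J.-G. and Li, Y. (1991). The integer-valued autoregressive (INAR($p$)) model. \emph{J. Time Ser. Anal.} 12, 129--142.
\item Faymonville, M. and Jentsch, C. (2025). Joint semi-parametric INAR bootstrap inference for model coefficients and innovation distribution. arXiv:2507.11124.
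\item Faymonville, M., Jentsch, C. and Weiß, C.\,H. (2024). Semi-parametric goodness-of-fit testing for INAR models. arXiv:2402.17425.
\item Hardy, G.\,H., Littlewood, J.\,E. and Pólya, G. (1952). \emph{Inequalities}, 2nd ed. Cambridge University Press.
\item Hudecová, Š., Hušková, M. and Meintanis, S.\,G. (2015). Tests for time series of counts based on the probability-generating function. \emph{Statistics} 49, 316--337.
\item Leucht, A. and Neumann, M.\,H. (2013). Degenerate $U$- and $V$-statistics under ergodicity: asymptotics, bootstrap and applications in statistics. \emph{Ann. Inst. Statist. Math.} 65, 349--386.
\item Meintanis, S.\,G. and Karlis, D. (2014). Validation tests for the innovation distribution in INAR time series models. \emph{Comput. Statist.} 29, 1221--1241.
\item van der Laan, M.\,J. (1995). An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models. \emph{Bernoulli} 1, 335--341.
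\item van der Vaart, A.\,W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}
\end{small}

\appendix

\section{Proofs}\label{app:proofs}

Let $q$ be the pmf of $V_t$ and $q_n$ the empirical pmf of $V_{p+1},\dots,V_n$. For $z\in\mathbb N_0^p$, write $|z|=\sum_jz_j$ and $\zz=1+|z|$.

\subsection{Proof of Lemma \ref{lem:lin}}\label{pr:lin}

The ergodic theorem and Scheffé's lemma give $\sum_z\zz\,|q_n(z)-q(z)|\to0$ almost surely. This sum bounds $|\wh\phi-\phi|$ and every $|\partial_j\wh\phi-\partial_j\phi|$ on $[0,1]^p$. Moreover, $\phi$ and $\nabla\phi$ are continuous on this cube, because the mean is finite. Since $\|\wh\bv-\bv\|\le\|\wh\bal-\bal\|$, it follows that
\begin{align}\label{eq:unif}
\wh\phi(\bar\bv)=\phi(\bv)+o_P(1),\qquad\nabla\wh\phi(\bar\bv)=\nabla\phi(\bv)+o_P(1),
\end{align}
uniformly in $\bu$ and in $\bar\bv$ on the segment from $\bv$ to $\wh\bv$. By the mean value theorem, for some such $\bar\bv$,
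\begin{align*}
\Big(\wh g_{p;H_0}-\wh g_p-\frac1N\sum_th_1(Y_t)\Big)(\bu)
&=g_{\wh G}(u_0)\wh\phi(\wh\bv)-g_G(u_0)\wh\phi(\bv)\\
&=g_{\wh G-G}(u_0)\,\wh\phi(\wh\bv)+g_G(u_0)\sum_j(\wh\alpha_j-\alpha_j)\,u_j(u_0-1)\,\partial_j\wh\phi(\bar\bv).
\end{align*}
By \eqref{eq:unif}, this differs from $D(\wh\theta-\theta_0)(\bu)$ by at most $o_P(1)\big(|g_{\wh G-G}(u_0)|+\|\wh\bal-\bal\|\big)$, uniformly in $\bu$. Finally, Hilbert's inequality (Hardy et al., 1952, Chapter IX) gives
\[
\|g_\mu\|_{\mathbb H}^2\le(a+1)\sum_{j,k\ge0}\frac{|\mu(j)\mu(k)|}{j+k+1}\le(a+1)\,\pi\sum_k\mu(k)^2 .
\]
This proves both the remainder estimate and the boundedness of $D$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:mart}}\label{pr:mart}

Define $J:\mathbb H\to L^2(P^{\wt Y_0})$ by $Je=\langle\xi(\cdot),e\rangle_{\mathbb H}$. It is a Hilbert--Schmidt operator, as $E\|\xi(\wt Y_0)\|^2_{\mathbb H}<\infty$. The operator in the lemma is $JJ^*$, which has the same nonzero eigenvalues and multiplicities as $J^*J$. Take an orthonormal basis $(e_k)$ of $\mathbb H$ with $J^*Je_k=\lambda_ke_k$, now including zero eigenvalues. Then $\sum_k\lambda_k<\infty$, and the coordinates $\langle\xi(\wt Y_t),e_k\rangle_{\mathbb H}$ are uncorrelated with variances $\lambda_k$.

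Put $U_k=N^{-1/2}\sum_t\langle\xi(\wt Y_t),e_k\rangle_{\mathbb H}$. By Parseval's identity, the squared norm in question is $\sum_kU_k^2$. Normalized sums of real stationary ergodic martingale differences with variance $\sigma^2<\infty$ converge in law to $\mathcal N(0,\sigma^2)$ (Billingsley, 1961). With the Cramér--Wold device and the orthogonality of martingale differences, we obtain for each $m$
\[
\sum_{k\le m}U_k^2\overset{d}{\longrightarrow}\sum_{k\le m}\lambda_kZ_k^2,\qquad E\sum_{k>m}U_k^2=\sum_{k>m}\lambda_k .
\]
The last sum does not depend on $n$ and vanishes as $m\to\infty$. The claim follows (Billingsley, 1999, Theorem 3.2).\hfill$\square$

\subsection{Proof of Theorem \ref{thm}}\label{pr:thm}

The model \eqref{eq:inar} gives $E(u_0^{X_t}\mid\mathcal F_{t-1})=g_G(u_0)\prod_j(1+\alpha_j(u_0-1))^{X_{t-j}}$. Hence $E(h_1(Y_t)\mid\mathcal F_{t-1})=0$, and clearly $|h_1|\le1$. As $D$ is bounded, $\xi(\wt Y_t)=h_1(Y_t)+Dl_t$ satisfies the conditions of Lemma \ref{lem:mart}. Next, $E\|N^{-1/2}\sum_tl_t\|^2=E\|l_0\|^2$, so \eqref{eq:exp} implies $\|\wh\theta-\theta_0\|=O_P(n^{-1/2})$. Inserting \eqref{eq:exp} in Lemma \ref{lem:lin}, we get
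\[
\sqrt N\,(\wh g_{p;H_0}-\wh g_p)=N^{-1/2}\sum_t\xi(\wt Y_t)+o_P(1)\qquad\text{in }\mathbb H.
\]
Lemma \ref{lem:mart} and $n/N\to1$ complete the proof.\hfill$\square$

\section{Supplement: a direct proof of Proposition \ref{prop:exp}}\label{app:exp}

The only property of the estimator that we quote is its consistency (Drost et al., 2009, Theorem 1): under Assumption \ref{as}, $\wh\bal\to\bal$ and $\sum_k|\wh G(k)-G(k)|\to0$ in probability. The likelihood equations below are also theirs.

When $V_t=0$, the innovation is observed directly. The use of such complete observations, and of linearity in $G$, is familiar from Bickel and Ritov (1993) and van der Laan (1995). We combine it with a slowly varying weight in the manner of Combes and Thomas (1973).

\subsection{Notation and preliminaries}

We write $y=(x,z)$ for the values of $Y_t$, and $m[s]=\sum m\,s$ for the integral of a function $s$ against a discrete signed measure $m$. Put
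\[
\delta=\wh\bal-\bal,\qquad\mu=\wh G-G,\qquad r=n^{-1/2}+\|\delta\|,\qquad S=\{k:G(k)>0\}.
\]
Constants $C$ do not depend on $n$. Inequalities are asserted on events whose probability tends to one.

Let $b_z$ be the pmf of $\mathrm{Bin}(z_1,\alpha_1)*\dots*\mathrm{Bin}(z_p,\alpha_p)$, and write $(b*H)(x,z)=\sum_kb_z(x-k)H(k)$. The transition pmf is $f=b*G$, and $Y_t$ has pmf $\nu=qf$. For $\zeta=(c,h)$, with $c\in\mathbb R^p$ and $h$ a function on $\mathbb N_0$, define
\[
\dot\ell=\nabla_{\bal}\log f,\qquad Ah=\frac{b*(Gh)}{f},\qquad s_\zeta=c^\top\dot\ell+Ah,
\]
all being zero where $f=0$. Thus $Ah(y)=E(h(\varepsilon_t)\mid Y_t=y)$ is an average of $h$ over the window $x-|z|\le k\le x$. Also $\sum_x(fAh)(x,z)=G[h]$ for every $z$, and $Ah(x,0)=h(x)$ for $x\in S$. A hat denotes evaluation at $\wh\theta$, and $\wh\nu=q_n\wh f$. Finally, $\nu_n$ is the empirical pmf of the $Y_t$, and $M=\nu_n-q_nf$.

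\medskip\noindent\emph{The chain.} From any state, a run of $p$ zeros has positive probability, so $q(0)>0$. After such a run, a positive count followed by zeros is possible, so the support of $q$ spans $\mathbb R^p$. For $m=p+4$, the moment bound for centered binomial variables gives
\[
\|X_t\|_m\le\sum_j\big(\alpha_j\|X_{t-j}\|_m+C\|X_{t-j}\|_m^{1/2}\big)+\|\varepsilon_t\|_m .
\]
So the chain started at zero is bounded in $L^m$. It converges in law to the stationary distribution, and Fatou's lemma gives $E(X_t^{p+4})<\infty$. As in Subsection \ref{pr:lin}, $\sum_z\zz^2|q_n-q|\to0$ almost surely.

\medskip\noindent\emph{Thinning.} Differentiating the binomial probabilities gives $\|\nabla b_z\|\le C|z|\,b_z$ in a neighborhood of $\bal$. Hence $\|\dot\ell\|\le C|z|$ there. Integrating $\nabla\sqrt{b_z}$ from $\bal$ to $\wh\bal$ shows that
\begin{align}\label{eq:hell}
d_z:=\big(b_z^{1/2}-\wh b_z^{1/2}\big)^2\quad\text{satisfies}\quad\sum_id_z(i)\le C|z|^2\|\delta\|^2 .
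\end{align}

\noindent\emph{Likelihood equations.} For bounded $h$, differentiate the log-likelihood at $\tau=0$ along the path $\big(\wh\bal+\tau c,\ \wh G\,(1+\tau(h-\wh G[h]))\big)$. This gives $\nu_n[\wh s_\zeta]=\wh G[h]$, that is,
\begin{align}\label{eq:score}
(\nu_n-\wh\nu)[\wh s_\zeta]=0 .
\end{align}
In particular, $\wh G(k)=\nu_n[\wh A1_{\{k\}}]$. It follows that $\wh G(k)\ge\nu_n(k,0)$ and $\sum_kk^2\wh G(k)\le\nu_n[x^2]=O_P(1)$.

\medskip\noindent\emph{Noise.} For non-random $s$, the quantity $M[s]=N^{-1}\sum_t\{s(Y_t)-E(s(Y_t)\mid V_t)\}$ is an average of martingale differences. So $E(M[s]^2)\le\nu[s^2]/N$, and in particular $E(M(y)^2)\le\nu(y)/N$. Let $\omega(y)=\zz^{p+1/2}(1+x)^{3/2}$. Since $1/\omega$ is summable, we obtain for every function $s$, random or not,
\begin{align}\label{eq:noise}
|M[s]|\le\Xi\;\nu[\omega s^2]^{1/2},\qquad\text{where }\ \Xi^2=\sum_{y:\,\nu(y)>0}\frac{M(y)^2}{\nu(y)\,\omega(y)}=O_P(n^{-1}).
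\end{align}

\subsection{A weighted inequality}

Let $\rho(k)=(R+k)^{3/2}$ and $\kappa(z)=(1+|z|/R)^{3/2}$. Fix $R\ge1$ so large that $q[\kappa-1]<q(0)/2$. Within one window, any two values of $\rho$ have ratio at most $\kappa(z)\le\zz^{3/2}$.

Let $\sigma$ be $\rho$ or $1/\rho$, and put $\psi=\sigma^{1/2}h$. Writing the product of two averages as a double sum, we see that
\begin{align}\label{eq:comm}
\big|Ah\cdot A(\sigma h)-(A\psi)^2\big|\le(\kappa-1)(A|\psi|)^2\le(\kappa-1)A(\psi^2).
\end{align}
Integrate with respect to $\nu$, keeping only $z=0$ in the term $(A\psi)^2$. If $G[\sigma h^2]<\infty$, this gives
\begin{align}\label{eq:coer}
\nu[Ah\cdot A(\sigma h)]\ge\tfrac12\,q(0)\,G[\sigma h^2].
\end{align}
Since $q_n(0)-q_n[\kappa-1]\to q(0)-q[\kappa-1]$, the same bound holds with $\wh\nu,\wh A,\wh G$ in place of $\nu,A,G$.

\subsection{The rate of $\wh G$}

Truncate $G$ to $G'=\min\{G,\,4\wh G/q(0)\}$. Let $h=1-G'/\wh G$ where $\wh G>0$, and $h=0$ elsewhere. Then $|h|\le C$ and $\wh Gh=\wh G-G'$. We show that
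\[
\beta=(G-G')[1/\rho]\qquad\text{and}\qquad\mathcal E=\wh G[h^2/\rho]
\]
are both $O_P(r^2)$.

If $G'(k)<G(k)$, then $\nu_n(k,0)\le\wh G(k)<\nu(k,0)/4$. As $q_n(0)\ge q(0)/2$, this forces $|M(k,0)|\ge\nu(k,0)/4$, and so $G(k)\le CM(k,0)^2/\nu(k,0)$. Because $\omega(k,0)\le\rho(k)$, we get $\beta\le C\Xi^2=O_P(n^{-1})$.

For $\mathcal E$, let $s=\wh A(h/\rho)$. We use \eqref{eq:coer}, then $\wh f\,\wh Ah=\wh f-\wh b*G'$, and then \eqref{eq:score}:
\begin{align}\label{eq:three}
\tfrac12q(0)\,\mathcal E\le(\nu_n-q_n\,\wh b*G')[s]
=M[s]+\big(q_n\,(b-\wh b)*G'\big)[s]+\big(q_n\,b*(G-G')\big)[s].
\end{align}
Put $\chi=\wh A(h^2/\rho)$, so that $\sum_x\wh f\chi=\mathcal E$ for each $z$. Jensen's inequality and the ratio bound for $\rho$ give, for every $k\ge0$ in the window of $y$,
\[
s^2\le\chi,\qquad\omega s^2\le\zz^{p+2}\chi,\qquad|s|+\chi\le C\min\{1,\ \zz^{3/2}/\rho(k)\}.
\]
Note also that $\wh b*G'\le C\wh f$. We treat the three terms of \eqref{eq:three} in turn.
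\begin{itemize}
\item Since $b\le2\wh b+2d$, we have $f\le C\wh f+2d*G'+b*(G-G')$. By \eqref{eq:hell}, it follows that $\sum_xf\chi\le C\zz^2(\mathcal E+\|\delta\|^2+\beta)$. As $q[\zz^{p+4}]<\infty$, \eqref{eq:noise} bounds the first term by $C\Xi(\mathcal E+\|\delta\|^2+\beta)^{1/2}$.
\item Since $|b-\wh b|\le d+2(d\,\wh b)^{1/2}$, \eqref{eq:hell} and the Cauchy--Schwarz inequality bound the second term by $Cq_n[\zz^2]\,(\|\delta\|^2+\|\delta\|\,\mathcal E^{1/2})$.
\item The third term is at most $Cq_n[\zz^{3/2}]\,\beta$.
\end{itemize}
Altogether $\mathcal E\le O_P(1)(r\,\mathcal E^{1/2}+r^2)$, and hence $\mathcal E=O_P(r^2)$.

Now $\mu=\wh Gh-(G-G')$. With $\|B\|_\rho^2=G[\rho B^2]$, the Cauchy--Schwarz inequality gives, simultaneously for all bounded $B$,
\begin{align}\label{eq:rate}
\sum_k|\mu(k)B(k)|\le\mathcal E^{1/2}\,\wh G[\rho B^2]^{1/2}+\beta^{1/2}\|B\|_\rho\le\Gamma_n\,r\,\big(\|B\|_\rho+\eta_n\|B\|_\infty\big).
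\end{align}
Here $\Gamma_n=O_P(1)$ and $\eta_n^2=\sum_k\rho(k)|\mu(k)|$. Consistency and the second-moment bound for $\wh G$ imply $\eta_n=o_P(1)$.

\subsection{Solving the likelihood equations}

Let $\mathbb W$ be the Hilbert space of functions on $S$ with norm $\|\cdot\|_\rho$, extended by zero outside $S$. It contains all bounded functions on $S$. On $\mathbb R^p\times\mathbb W$, define the information operator
\[
\mathcal I\zeta=\Big(\nu[\dot\ell s_\zeta],\ E\big(s_\zeta(Y_t)\mid\varepsilon_t=\cdot\,\big)\Big).
\]
Note that $\nu[s_\zeta^2]\le C\|\zeta\|^2$.

\medskip\noindent\emph{$\mathcal I$ is invertible.} The operator $Kh=E(Ah(Y_t)\mid\varepsilon_t=\cdot)$ satisfies $\langle Kh,h'\rangle_\rho=\nu[Ah\cdot A(\rho h')]$. The ratio bound for $\rho$ shows that this is at most $q[\kappa]\,\|h\|_\rho\|h'\|_\rho$ in absolute value, and \eqref{eq:coer} shows that it is coercive. By the Lax--Milgram theorem, $K$ has a bounded inverse on $\mathbb W$.

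Since $E(\dot\ell(Y_t)\mid\varepsilon_t=\cdot)$ is a bounded function, $\mathcal I$ differs from $(c,h)\mapsto(c,Kh)$ by a bounded operator of finite rank. By the Fredholm alternative, it suffices to check injectivity. If $\mathcal I\zeta=0$, then
\[
\nu[s_\zeta^2]=c^\top\nu[\dot\ell s_\zeta]+E\big(h(\varepsilon_t)s_\zeta(Y_t)\big)=0.
\]
The states with $z=0$ give $h=0$. Then $0=\sum_xx\,c^\top\nabla f(x,z)=c^\top z$ on the support of $q$, so $c=0$.

\medskip\noindent\emph{Linearization.} Put $\Delta(c',B)=\delta^\top c'+\mu[B]$. Fix $\zeta=(c,h)$ with $h$ bounded, and write $\mathcal I\zeta=(c',B)$. The function $B$ is then bounded too. Since $\wh f-f=\wh b*\mu+(\wh b-b)*G$, equation \eqref{eq:score} reads
\[
M[\wh s_\zeta]=\big(q_n(\wh f-f)\big)[\wh s_\zeta]=\mu[B_n]+\delta^\top c_n,
\]
where
\[
B_n(k)=\sum_{z,i}q_n(z)\,\wh b_z(i)\,\wh s_\zeta(i+k,z),\qquad
c_n=\int_0^1\big(q_n\,\nabla b|_{\bal+\tau\delta}*G\big)[\wh s_\zeta]\,d\tau .
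\]
We have $|\wh s_\zeta|\le C\zz$, and $\wh s_\zeta\to s_\zeta$ in probability wherever $f>0$. Moreover, $\nu[\omega\zz^2]<\infty$ by Hölder's inequality, the total degree being $p+4$. Dominated convergence therefore gives, in probability,
\[
\nu[\omega(\wh s_\zeta-s_\zeta)^2]\to0,\qquad c_n\to c',\qquad\|B_n-B\|_\rho\to0,
\]
while $\|B_n\|_\infty=O_P(1)$. By \eqref{eq:noise} and \eqref{eq:rate}, we conclude that
\begin{align}\label{eq:linear}
\Delta(\mathcal I\zeta)=M[s_\zeta]+o_P(r).
\end{align}

This extends to every $\zeta$ for which $\mathcal I\zeta$ has a bounded second component. Indeed, choose $\zeta_m\to\zeta$ with bounded second components. By \eqref{eq:rate},
\[
|\Delta(\mathcal I\zeta-\mathcal I\zeta_m)|\le C(1+\Gamma_n)\,r\,\|\zeta-\zeta_m\|+o_P(r)
\]
for each $m$, and $E(M[s_\zeta-s_{\zeta_m}]^2)\le C\|\zeta-\zeta_m\|^2/N$. Now let $n\to\infty$ and then $m\to\infty$.

\medskip\noindent\emph{The expansion.} Apply \eqref{eq:linear} with $\mathcal I\zeta=(\mathbf e_j,0)$, where $\mathbf e_j$ is the $j$th unit vector. This gives $\delta=O_P(n^{-1/2})+o_P(r)$, so that $r=O_P(n^{-1/2})$. Next apply it with $\mathcal I\zeta=(0,1_{\{k\}})$ for $k\in S$. In both cases we obtain the corresponding coordinate of \eqref{eq:exp}, with influence term
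\[
s_\zeta(Y_t)-E\big(s_\zeta(Y_t)\mid V_t\big).
\]
For $k\notin S$, \eqref{eq:rate} gives $\mu(k)=o_P(n^{-1/2})$, and we take the influence term to be zero.

The influence term $l_{t,k}$ of $\wh G(k)$ has variance at most $C\|1_{\{k\}}\|_\rho^2=C\rho(k)G(k)$. With $\gamma_m=\sum_{k>m}\rho(k)G(k)$, which tends to zero, we thus have $E\|l_t\|^2<\infty$ and
\[
E\sum_{k>m}\Big(N^{-1/2}\sum_tl_{t,k}\Big)^2\le C\gamma_m,\qquad
\sum_{k>m}|\mu(k)|\le\Gamma_n\,r\,(\gamma_m^{1/2}+\eta_n),
\]
the second bound by \eqref{eq:rate}. Letting $n\to\infty$ and then $m\to\infty$ turns the coordinatewise expansion into \eqref{eq:exp}.\hfill$\square$

\end{document}
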